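\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newcommand{\Adam}{\texttt{Adam}}
\newcommand{\AdamMCMC}{\texttt{AdamMCMC}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\theta}{\vartheta}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\allowdisplaybreaks

\title{\AdamMCMC{} with Arbitrary Momentum: Exact Convergence and Sharp Relaxation Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\AdamMCMC{} samples neural network weights by placing a Metropolis-Hastings step around \Adam{} updates. Its known distance to the Gibbs posterior after $k$ steps is of order $(1-a)^k+b\beta$, where $\beta$ is the larger momentum parameter and $a$ is exponentially small in the number of weights $P$. We remove the second term. Under the same assumptions and for every $\beta<1$, the distance decays like $e^{-a(1-\beta)k}$ with $a$ independent of $\beta$. For smooth losses under isoperimetry, a suitably tuned chain has relaxation time $O(P+1/(1-\beta))$, and we give a loss for which no tuning does better. We also treat the simplified algorithm that is run in practice. For equal momentum parameters its asymptotic bias is $O(1-\beta)$, and this order is attained.
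\end{abstract}

\section{Introduction}

Predictions of a neural network are of limited use in science unless they come with an error estimate. A Bayesian way to obtain one is to draw many weight vectors from a posterior distribution and to compare the resulting predictions. Markov chain Monte Carlo methods do this without a parametric ansatz, provided that the chain converges to the right distribution in reasonable time.

Since networks are mostly trained with \Adam{} \citep{adam}, it is natural to build samplers from the same updates. This needs care. \citet{rn} show that several adaptive Langevin samplers have a wrong stationary distribution, and \citet{llw} use an \Adam-inspired time rescaling to obtain a valid method. \citet{bkst} instead introduce \AdamMCMC, which applies a Metropolis-Hastings (M-H) step to a Gaussian proposal that is stretched along the \Adam{} update. They analyze a version with noisy momenta and a corrected acceptance ratio. For a bounded parameter set, a bounded loss and a bounded gradient, their Theorem~2 states that
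\begin{equation}\label{eq:old}
\TV(\mathbb P^{\theta^{(k)}},\pi)\lesssim(1-a)^k+b\beta,\qquad\beta=\beta_1\vee\beta_2,
\end{equation}
where $\pi$ is the Gibbs posterior and $\beta_1,\beta_2$ are the momentum parameters. This gives convergence only for $\beta=0$, whereas their experiments use $\beta=0.99$. Moreover, $a$ is exponentially small in the dimension $P$. The abstract of an early version of that paper announced convergence, but the revised version, to which we refer throughout, states \eqref{eq:old} and leaves general convergence open. We know of no later improvement.

The chain is a deterministic-scan Metropolis-within-Gibbs sampler, a class studied by \citet{jrr}. The spectral gap comparisons of \citet{kjq}, which build on \citet{qjw}, assume a uniform gap for the conditional updates. This assumption fails here: the \Adam{} step is an unbounded function of the noisy momenta, and a long step rarely lands in a bounded set. The weak Poincar\'e inequalities of \citet{grw} allow for degenerate conditional gaps, but then give subgeometric bounds. State decomposition \citep{mr,qin} bounds a relaxation time by the product of the time within a piece and the time between pieces. With the weights labeling the pieces, that product is of order $P/(1-\beta)$ in our main example.

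We show that the time scales of momenta and weights add, and use this to obtain the following results.
\begin{itemize}
\item Under the assumptions of \eqref{eq:old}, the chain converges to $\pi$ at rate $e^{-a(1-\beta)k}$ for all $\beta_1,\beta_2\in[0,1)$, with $a$ independent of $\beta_1,\beta_2$. The step-dependent bias correction of \Adam{} is included.
\item For smooth losses under isoperimetry, the relaxation time is $O(P+1/(1-\beta))$ after tuning. For the Huber loss, every tuning needs at least this order.
\item The algorithm without momentum noise and without the correction, which \eqref{eq:old} does not cover, has asymptotic bias $O(1-\beta_1)$ if $\beta_1\le\beta_2$. This order is attained, so that algorithm is in general not exact.
\end{itemize}

Several ingredients are borrowed. Our main estimate is an analogue for jump chains of the two-scale criteria for diffusions \citep{or,mou,sri}. Applying a known Poincar\'e inequality to a smoothed function is also the approach of \citet{ap}. The positivity argument is that of \citet{bax}. The gap of order $1/P$ for random walk Metropolis is due to \citet{alpw}, and we derive the variant we need by the conductance method of \citet{los}. For the uncorrected algorithm we use the telescoping and Poisson equation techniques of adaptive MCMC \citep{am,rr}. Related bias expansions are known for stochastic approximation with constant step size \citep{lkm,ag}.

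Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:main} contains the convergence results and lower bounds, and Section~\ref{sec:unc} treats the uncorrected algorithm. We conclude in Section~\ref{sec:conc}. The proofs are in Appendix~\ref{sec:proofs}.

\section{The \AdamMCMC{} Chain}\label{sec:alg}

Let $\Omega\subseteq\R^P$ be a Borel set of positive volume, $L_n$ an empirical loss and $\lambda>0$ an inverse temperature. The Gibbs posterior has the density
\[
\pi(\theta)\propto\exp(-\lambda L_n(\theta))\1_\Omega(\theta),
\]
which we assume to be normalizable. We use the same symbol for a distribution and its density. Write $g_1=\nabla L_n$ and $g_2=(\nabla L_n)^2$, where powers, roots and quotients of vectors, as well as $|\cdot|_\bullet$, act entry by entry. Throughout, the gradient is measurable and bounded, and we choose $G$ with $|\nabla L_n|\le G\sqrt P$ on $\Omega$. The density of $\mathcal N(\mu,\Sigma)$ is $\phi_{\mu,\Sigma}$, or $\phi_{\mu,s^2}$ if $\Sigma=s^2I$.

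Fix $\beta_1,\beta_2\in[0,1)$ and $\gamma,\delta,\sigma,\sigma_\nabla,\rho_1,\rho_2>0$. The \emph{\Adam{} step} and the density of the \emph{prolate increment} are
\[
u_k(m)=\gamma\,\frac{m_1/(1-\beta_1^{k+1})}{\big(|m_2|_\bullet/(1-\beta_2^{k+1})\big)^{1/2}+\delta},
\qquad q_u=\phi_{-u,\Sigma(u)},\quad\Sigma(u)=\sigma^2I_P+\sigma_\nabla^2uu^\top .
\]
We allow $k=\infty$ with $\beta_l^\infty=0$, which is \Adam{} without bias correction. The \emph{augmented target} is
\[
f(\theta,m)=\pi(\theta)f(m|\theta),\qquad f(m|\theta)=\prod_{l=1}^2\phi_{g_l(\theta),s_l^2}(m_l),\qquad s_l^2=\frac{\rho_l^2}{1-\beta_l^2}.
\]
Step $k$ of the chain first updates the momenta with independent standard normal vectors $\xi_l^{(k)}$,
\begin{equation}\label{eq:mom}
m_l^{(k+1)}=\beta_lm_l^{(k)}+(1-\beta_l)g_l(\theta^{(k)})+\rho_l\xi_l^{(k)},\qquad l=1,2.
\end{equation}
It then draws $z\sim q_u$ with $u=u_k(m^{(k+1)})$ and sets $\theta^{(k+1)}=\theta^{(k)}+z$ with probability
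\begin{equation}\label{eq:acc}
1\wedge\frac{f(\theta^{(k)}+z,m^{(k+1)})\,q_u(-z)}{f(\theta^{(k)},m^{(k+1)})\,q_u(z)},
\end{equation}
and $\theta^{(k+1)}=\theta^{(k)}$ otherwise. This is the chain in Theorem~2 of \citet{bkst}. Their correction term $C$ is the ratio of the two conditional densities $f(m^{(k+1)}|\cdot)$ in \eqref{eq:acc}.

Both updates are reversible with respect to $f$. We denote their self-adjoint operators on $L^2(f)$ by $A$ and $M_k$, respectively. Given $\theta$, the operator $A$ is an Ornstein-Uhlenbeck operator, so it has a nonnegative square root $S$. Let $\|\cdot\|_0$ be the operator norm on the centered functions in $L^2(f)$. The \emph{relaxation time} of step $k$ is
\[
t_k=\frac1{1-\|T_k\|_0},\qquad T_k=SM_kS .
\]
On centered functions, the transition operator $AM_k=S(SM_k)$ has the same spectral radius as the self-adjoint operator $T_k$. In particular, $1-1/t_\infty$ is the exact $L^2$ convergence rate of the chain without bias correction.

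\section{Improved Convergence Guarantees}\label{sec:main}

\subsection{Directional Noise and Random Walks}

Directional noise makes the proposal robust against long \Adam{} steps. As we verify in the appendix, for all $u,z\in\R^P$,
\begin{equation}\label{eq:dom}
q_u(z)\ge c(u)\,q_0(z),\qquad\frac1{c(u)}=e^{1/(2\sigma_\nabla^2)}\Big(1+\frac{\sigma_\nabla|u|}{\sigma}\Big).
\end{equation}
The loss against the isotropic increment $q_0=\phi_{0,\sigma^2}$ is thus only linear in $|u|$. Its average over the momenta is at most
\begin{equation}\label{eq:kappa}
\kappa=e^{1/(2\sigma_\nabla^2)}\Big(1+\frac{\sigma_\nabla\bar u}\sigma\Big),\qquad
\bar u^2=\sup_{\theta\in\Omega}\int|u_\infty(m)|^2f(m|\theta)\dd m\le\frac{\gamma^2}{\delta^2}P(G^2+s_1^2).
\end{equation}

We therefore compare \AdamMCMC{} with a random walk on the weights alone. Put $g=(g_1/s_1,g_2/s_2)$ and, for $r>0$ and $\theta,\tau\in\Omega$,
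\[
w_r(\theta,\tau)=q_0(\tau-\theta)\,\big(\pi(\theta)\wedge\pi(\tau)\big)\,\1\{|g(\theta)-g(\tau)|\le r\}.
\]
Let $a_r$ be the largest constant such that
\begin{equation}\label{eq:ar}
a_r\Var_\pi(\psi)\le\frac12\iint\big(\psi(\theta)-\psi(\tau)\big)^2w_r(\theta,\tau)\dd\theta\dd\tau\qquad\text{for all }\psi\in L^2(\pi).
\end{equation}
This is the spectral gap of the random walk Metropolis chain for $\pi$ that also rejects every move changing $g$ by more than $r$. Finally, we measure the variation of the gradient in units of the momentum noise by
\[
d(\theta,\tau)^2=\sum_{l=1}^2\frac{|g_l(\theta)-g_l(\tau)|^2}{\rho_l^2},\qquad
\Lambda=\Big(\sup_{\theta,\tau}d(\theta,\tau)^2\Big)\wedge\Big(\sigma^2\sup_{\theta\ne\tau}\frac{d(\theta,\tau)^2}{|\theta-\tau|^2}\Big),
\]
with suprema over $\Omega$. The constant $\Lambda$ is finite and does not depend on $\beta_1,\beta_2$.

\subsection{Convergence for Arbitrary Momentum}

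Our main result needs neither convexity of the loss nor continuity of its gradient.

\begin{thm}\label{thm:main}
Let $\beta=\beta_1\vee\beta_2<1$, let $r>0$ be such that $a_r>0$, and set
\[
t_*=12\,e^{r^2/2}\Big(\frac1{1-\beta}+\frac{\kappa+\Lambda}{a_r}\Big).
\]
Then $t_k\le t_*/(1-\beta_1^{k+1})$ for all $k\in\mathbb N_0\cup\{\infty\}$. If $(\theta^{(0)},m^{(0)})$ has a density $f^0$ on $\Omega\times\R^{2P}$ with $\chi_0=\|f^0/f-1\|_{L^2(f)}<\infty$, then for all $k\in\mathbb N_0$
\[
\TV(\mathbb P^{\theta^{(k)}},\pi)\le\TV(\mathbb P^{(\theta^{(k)},m^{(k)})},f)\le\chi_0\,e^{-k/t_*}.
\]
\end{thm}

In the setting of \citet{bkst}, this removes the term $b\beta$ from \eqref{eq:old}.

\begin{thm}\label{thm:bounded}
Suppose that $\Omega$ is bounded and that $L_n$ and $\nabla L_n$ are bounded on $\Omega$. Let $\theta^{(0)}$ have a bounded density on $\Omega$ and draw $m^{(0)}\sim f(\cdot|\theta^{(0)})$. Then there are constants $a>0$ and $\chi_0<\infty$, not depending on $\beta_1,\beta_2$, such that
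\[
\TV(\mathbb P^{\theta^{(k)}},\pi)\le\chi_0\,e^{-a(1-\beta)k}\qquad\text{for all }k\in\mathbb N_0\text{ and }\beta_1,\beta_2\in[0,1).
\]
Moreover, $t_\infty\le1/(a(1-\beta))$.
\end{thm}

\subsection{Scaling with the Dimension}

The assumptions of Theorem~\ref{thm:bounded} allow for well separated modes, so $a$ may still be exponentially small in $P$. To exclude such bottlenecks, we say that $\pi$ has \emph{isoperimetric constant} $\eta>0$ if
\begin{equation}\label{eq:iso}
\pi\big(\Omega\setminus(B_1\cup B_2)\big)\ge\eta\operatorname{dist}(B_1,B_2)\big(\pi(B_1)\wedge\pi(B_2)\big)
\end{equation}
for all nonempty Borel sets $B_1,B_2\subseteq\Omega$. If $\lambda L_n$ is $\alpha$-strongly convex on a convex set, $\eta$ can be taken as a universal multiple of $\sqrt\alpha$ \citep{cv}. Adding a function of oscillation $\omega$ to $\lambda L_n$ costs at most a factor $e^{-\omega}$, so non-convex losses are included.

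\begin{thm}\label{thm:poly}
Let $\Omega$ be convex and a union of open balls of radius $R\sqrt P$, for instance one such ball or $\R^P$. Suppose that $g_l$ is $H_l$-Lipschitz on $\Omega$ with $H_l>0$ for $l=1,2$, that \eqref{eq:iso} holds, and that
\begin{equation}\label{eq:sigma}
64\,\sigma\sqrt P\,\max\Big\{\frac1R,\ \lambda G,\ \sqrt{\lambda H_1},\ \Big(\sum_{l=1}^2\frac{H_l^2}{s_l^2}\Big)^{1/2}\Big\}\le1 .
\end{equation}
Then Theorem~\ref{thm:main} applies with $r=1$, and for a universal constant $C$
\begin{equation}\label{eq:poly}
t_*\le C\Big(\frac1{1-\beta}+\big(\sigma^2+\eta^{-2}\big)\Big(\frac\kappa{\sigma^2}+\frac{H_1^2}{\rho_1^2}+\frac{H_2^2}{\rho_2^2}\Big)\Big).
\end{equation}
In particular, if $\rho_l^2=(1-\beta_l^2)H_l^2$ and \eqref{eq:sigma} holds with equality, then
\begin{equation}\label{eq:tuned}
t_*\le C'\Big(P+\gamma P^2+\frac1{1-\beta}\Big),
\end{equation}
where $C'$ depends only on $R,\lambda,G,H_1,\eta,\delta$ and $\sigma_\nabla$.
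\end{thm}

Note that $g_2$ is Lipschitz whenever the bounded function $g_1$ is. The bound \eqref{eq:tuned} is polynomial for every learning rate. Under the Langevin scaling $\gamma\asymp\sigma^2$, it is of order $P+1/(1-\beta)$. A momentum that remembers up to $P$ steps therefore does not change the order of the bound.

\subsection{Lower Bounds}

Each of the terms $1/(1-\beta)$, $1/\rho_l^2$ and $1/\sigma^2$ in \eqref{eq:poly} corresponds to an actual slow mode of the chain.

\begin{thm}\label{thm:lower}
The following statements hold for all values of $\beta_1,\beta_2,\gamma,\delta,\sigma,\sigma_\nabla,\rho_1,\rho_2$ and all $k\in\mathbb N_0\cup\{\infty\}$.
\begin{enumerate}
\item[(i)] For $l=1,2$ and every unit vector $e\in\R^P$,
\[
t_k\ge\frac1{1-\beta_l}+\beta_l(1+\beta_l)\frac{\Var_\pi(\langle e,g_l\rangle)}{\rho_l^2}.
\]
\item[(ii)] If $\pi$ has finite second moments, then $t_\infty\ge2\sum_{i=1}^P\Var_\pi(\theta_i)\big/\big(P\sigma^2+(1+\sigma_\nabla^2)\bar u^2\big)$.
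\item[(iii)] Let $\Omega=\R^P$, $\lambda=1$ and $L_n(\theta)=\sum_{i=1}^P\ell(\theta_i)$, where $\ell(x)=x^2/2$ for $|x|\le1$ and $\ell(x)=|x|-1/2$ otherwise. Then $t_k\ge P/27$.
\end{enumerate}
\end{thm}

By (i), the relaxation time $t_\infty$ in Theorem~\ref{thm:bounded} has the exact order $1/(1-\beta)$. The Huber loss in (iii) satisfies the assumptions of Theorem~\ref{thm:poly} with $R=G=H_1=1$ and $H_2=2$. It also has a dimension-free $\eta$. Indeed, the Cheeger constant of a product measure is at least a universal multiple of the smallest one among its factors \citep{bh}, and integrating the Cheeger inequality over the neighborhoods of $B_1$ gives \eqref{eq:iso}. For this loss we conclude that
\[
\inf_{\gamma,\delta,\sigma,\sigma_\nabla,\rho_1,\rho_2}t_\infty\asymp P+\frac1{1-\beta}
\]
with universal constants. Although the chain uses gradients, its best scaling in $P$ is here that of random walk Metropolis.

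\section{Omitting the Correction}\label{sec:unc}

Algorithm~1 of \citet{bkst} uses $\rho_1=\rho_2=0$ in \eqref{eq:mom} and replaces $f(\cdot,m^{(k+1)})$ by $\pi$ in \eqref{eq:acc}. We call this the \emph{uncorrected algorithm} and start it, as is usual for \Adam, from $m^{(0)}=0$. Its error cannot be bounded by letting $\rho_l\to0$ above: by Theorem~\ref{thm:lower}(i), the relaxation time then diverges unless $\beta_l=0$ or $g_l$ is almost surely constant. We treat it as an adaptive method whose adaptation never dies out.

\begin{thm}\label{thm:unc}
Run the uncorrected algorithm from $m^{(0)}=0$ and an arbitrary $\theta^{(0)}\in\Omega$.
\begin{enumerate}
\item[(i)] Suppose that $\Omega$ is bounded and that $L_n$ and $\nabla L_n$ are bounded on $\Omega$. There are $a\in(0,1)$ and $b>0$, not depending on $\theta^{(0)},\beta_1,\beta_2$, such that for all $0\le\beta_1\le\beta_2<1$ and $k\in\mathbb N_0$
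\[
\TV(\mathbb P^{\theta^{(k)}},\pi)\le(1-a)^k+b\,\frac{1-\beta_1}{1-\beta_1^{k+1}}.
\]
\item[(ii)] Let $\Omega=(1,2)$, $L_n(\theta)=\theta^2/2$, $\lambda=1/4$, $\gamma=\delta=\sigma=\sigma_\nabla=1$ and $\beta_1=\beta_2=\beta$. There is $b'>0$ such that for all $\beta$ sufficiently close to $1$
\[
\liminf_{N\to\infty}\TV\Big(\frac1N\sum_{k=0}^{N-1}\mathbb P^{\theta^{(k)}},\pi\Big)\ge b'(1-\beta).
\]
\end{enumerate}
\end{thm}

In contrast to \eqref{eq:old}, the bound in (i) improves as the momentum grows, which supports choosing $\beta_1,\beta_2$ close to one. Part (ii) shows that a bias of this order persists even after averaging along the chain.

\section{Conclusion}\label{sec:conc}

We have shown that the corrected \AdamMCMC{} chain converges geometrically to the Gibbs posterior for all momentum parameters. Its relaxation time is bounded by a sum of contributions from the momenta and from the weights. For smooth losses under isoperimetry this gives the order $P+1/(1-\beta)$, which cannot be improved in general. Without the correction, the asymptotic bias has worst-case order $1-\beta_1$ for $\beta_1\le\beta_2$.

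Some limitations remain. All results use the full loss in the M-H step. The bounds in Theorem~\ref{thm:lower} concern the relaxation time of the augmented chain, so particular observables may equilibrate faster. The burn-in time from Theorem~\ref{thm:main} carries the factor $\log\chi_0$, which can grow with $P$. Finally, we have not tracked the dimension in the constants of Theorem~\ref{thm:unc}.

\appendix
\section{Proofs}\label{sec:proofs}

Unless stated otherwise, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ applied to functions refer to $L^2(f)$. Let $E_l$ be the operator that integrates out $m_l$ under $f(\cdot|\theta)$, and set $\mathcal E(F)=\langle F,(I-A)F\rangle$.

We use the rescaled momenta $y=(m_1/s_1,m_2/s_2)$ and write $F(\theta,y)$ for $F(\theta,m)$. Given $\theta$, the vector $y$ has the density $\phi_\theta:=\phi_{g(\theta),1}$ on $\R^{2P}$. By Mehler's formula, the Hermite polynomials in $y-g(\theta)$ of degree $i$ in the first block and $j$ in the second are eigenfunctions of $A$ with eigenvalue $\beta_1^i\beta_2^j$. Expanding in this basis for each $\theta$ gives
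\begin{equation}\label{eq:ou}
(1-\beta_l)\|F-E_lF\|^2\le\mathcal E(F),\qquad(1-\beta)\|F-E_1E_2F\|^2\le\mathcal E(F),\qquad\mathcal E(SF)\le\mathcal E(F).
\end{equation}
Since $\|F\|^2=\mathcal E(F)+\|SF\|^2$, we also have
\begin{equation}\label{eq:split}
\langle F,(I\pm T_k)F\rangle=\mathcal E(F)+\langle SF,(I\pm M_k)SF\rangle .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix $k$ and put $\kappa_k=\kappa/(1-\beta_1^{k+1})$. We proceed in five steps.

\textit{Step 1:} We compare $M_k$ with a random walk at both ends of its spectrum. By the Cauchy-Schwarz inequality, for all $v\in\R^P$,
\[
\langle v,z+u\rangle^2\le\big(\sigma^2|v|^2+\sigma_\nabla^2\langle v,u\rangle^2\big)\big(\sigma^{-2}|z|^2+\sigma_\nabla^{-2}\big).
\]
The first factor on the right is $v^\top\Sigma(u)v$. Choosing $v=\Sigma(u)^{-1}(z+u)$ gives
\[
(z+u)^\top\Sigma(u)^{-1}(z+u)\le\sigma^{-2}|z|^2+\sigma_\nabla^{-2}.
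\]
Together with $\det\Sigma(u)=\sigma^{2P}(1+\sigma_\nabla^2|u|^2/\sigma^2)$, this proves \eqref{eq:dom}. With $u=u_k(m)$, the stationary density of accepted moves thus satisfies
\begin{align*}
h_k(\theta,\tau,m)&:=\big(f(\theta,m)q_u(\tau-\theta)\big)\wedge\big(f(\tau,m)q_u(\theta-\tau)\big)\\
&\ge c(u)\,q_0(\tau-\theta)\big(f(\theta,m)\wedge f(\tau,m)\big)=:\underline h_k(\theta,\tau,m).
\end{align*}
Define
\[
\mathcal R_k(F)=\frac12\iiint\big(F(\theta,m)-F(\tau,m)\big)^2\underline h_k(\theta,\tau,m)\dd\theta\dd\tau\dd m .
\]
We have $q_0(\tau-\theta)=\int\phi_{x,\sigma^2/2}(\theta)\phi_{x,\sigma^2/2}(\tau)\dd x$ and $p\wedge p'=\int_0^\infty\1\{t<p\}\1\{t<p'\}\dd t$. Hence
\begin{align*}
&\iiint F(\theta,m)F(\tau,m)\underline h_k\dd\theta\dd\tau\dd m\\
&\qquad=\iiint c(u_k(m))\Big(\int F(\theta,m)\phi_{x,\sigma^2/2}(\theta)\1\{t<f(\theta,m)\}\dd\theta\Big)^2\dd x\dd t\dd m\ge0,
\end{align*}
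where $t$ ranges over $(0,\infty)$. Fubini's theorem applies because the left side with $|F|$ in place of $F$ is at most $\|F\|^2$. Discarding rejected moves, we obtain for both signs
\begin{equation}\label{eq:both}
\langle F,(I\pm M_k)F\rangle\ge\frac12\iiint\big(F(\theta,m)\pm F(\tau,m)\big)^2\underline h_k\dd\theta\dd\tau\dd m\ge\mathcal R_k(F).
\end{equation}

\textit{Step 2:} We control how momentum averages react to a shift of their center. In Steps 2 to 4, let $F$ be bounded. Set
\[
V(\theta)=\int(F-E_1E_2F)^2\phi_\theta\dd y,\qquad V_l(\theta)=\int(F-E_lF)^2\phi_\theta\dd y,\qquad W=\sum_{l=1}^2(1-\beta_l^2)V_l .
\]
By \eqref{eq:ou},
\begin{equation}\label{eq:VW}
\int V\pi\dd\theta\le\frac{\mathcal E(F)}{1-\beta},\qquad\int W\pi\dd\theta\le4\,\mathcal E(F).
\end{equation}
For $v\in\R^{2P}$ and $\xi\sim\mathcal N(0,I_{2P})$, let $J_v=\exp(\langle v,\xi\rangle-|v|^2/2)$ and
\[
\Psi_\theta(v)=\E\big[F(\theta,g(\theta)+v+\xi)\big]=\E\big[F(\theta,g(\theta)+\xi)J_v\big].
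\]
Since $J_v$ has mean one and variance $e^{|v|^2}-1$,
\begin{equation}\label{eq:shift}
|\Psi_\theta(v)-\Psi_\theta(0)|^2\le(e^{|v|^2}-1)V(\theta).
\end{equation}
Let $\nu$ be a unit vector in block $l$. The variable $\langle\nu,\xi-v\rangle J_v$ has conditional mean zero given the other block of $\xi$, so
\[
\partial_\nu\Psi_\theta(v)=\E\big[(F-E_lF)(\theta,g(\theta)+\xi)\,\langle\nu,\xi-v\rangle J_v\big].
\]
From $J_v^2=e^{|v|^2}J_{2v}$ we get $\E[\langle\nu,\xi-v\rangle^2J_v^2]=e^{|v|^2}(1+\langle\nu,v\rangle^2)\le e^{2|v|^2}$. The gradient with respect to block $l$ therefore satisfies
\begin{equation}\label{eq:grad}
|\nabla_l\Psi_\theta(v)|^2\le e^{r^2/2}V_l(\theta)\qquad\text{for }|v|\le r/2 .
\end{equation}

\textit{Step 3:} We construct a function $\psi$ of the weights alone that is close to $F$. Let $N_\theta=\{\tau\in\Omega:|g(\tau)-g(\theta)|\le r\}$ and
\[
Y(\theta,\tau)=\Psi_\theta\Big(\frac{g(\tau)-g(\theta)}2\Big),\qquad
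\psi(\theta)=\frac{\int_{N_\theta}Y(\theta,\tau)q_0(\tau-\theta)\dd\tau}{\int_{N_\theta}q_0(\tau-\theta)\dd\tau},
\]
with $\psi(\theta)=\Psi_\theta(0)$ if $N_\theta$ is a null set. The function $\psi$ is bounded and measurable. By \eqref{eq:shift}, $|\psi(\theta)-\Psi_\theta(0)|^2\le(e^{r^2/4}-1)V(\theta)$. As $\Psi_\theta(0)$ is the conditional mean of $F$ given $\theta$, \eqref{eq:VW} yields
\begin{equation}\label{eq:close}
\|F-\psi\|^2=\int\big(V(\theta)+|\psi(\theta)-\Psi_\theta(0)|^2\big)\pi(\theta)\dd\theta\le\frac{e^{r^2/4}}{1-\beta}\,\mathcal E(F).
\end{equation}
For $\tau,\tau'\in N_\theta$, we integrate \eqref{eq:grad} along a segment in the ball $\{|v|\le r/2\}$. Using $s_l^{-2}=(1-\beta_l^2)\rho_l^{-2}$, we find
\[
|Y(\theta,\tau)-Y(\theta,\tau')|\le e^{r^2/4}\sum_{l=1}^2V_l(\theta)^{1/2}\frac{|g_l(\tau)-g_l(\tau')|}{2s_l}\le\frac12e^{r^2/4}W(\theta)^{1/2}d(\tau,\tau').
\]
We claim that this implies
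\[
\int_{N_\theta}\big(Y(\theta,\tau)-\psi(\theta)\big)^2q_0(\tau-\theta)\dd\tau\le\frac14e^{r^2/2}W(\theta)\Lambda .
\]
If $\Lambda=\sup d^2$, the claim is immediate. Otherwise $Y(\theta,\cdot)$ is Lipschitz on $N_\theta$ with constant $\frac12e^{r^2/4}(W(\theta)\Lambda)^{1/2}/\sigma$, and we extend it to $\R^P$ with the same constant. The left side does not decrease if $\psi(\theta)$ is replaced by any other number. It is thus at most the variance of the extension under $\mathcal N(\theta,\sigma^2I_P)$, and the claim follows from the Gaussian Poincar\'e inequality. Since $w_r(\theta,\tau)\le\pi(\theta)q_0(\tau-\theta)\1_{N_\theta}(\tau)$, we conclude from \eqref{eq:VW} that
\begin{equation}\label{eq:vert}
\iint\big(Y(\theta,\tau)-\psi(\theta)\big)^2w_r\dd\theta\dd\tau\le e^{r^2/2}\Lambda\,\mathcal E(F).
\end{equation}

\textit{Step 4:} We prove a Poincar\'e inequality for $f$. Let $\tau\in N_\theta$ and let $\bar\phi$ be the density of $\mathcal N((g(\theta)+g(\tau))/2,I_{2P})$. Both $Y(\theta,\tau)$ and $Y(\tau,\theta)$ are averages with respect to $\bar\phi$, so
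\[
Y(\theta,\tau)-Y(\tau,\theta)=\int\big(F(\theta,y)-F(\tau,y)\big)\bar\phi(y)\dd y .
\]
The parallelogram identity gives
\[
\bar\phi^2=e^{|g(\theta)-g(\tau)|^2/4}\phi_\theta\phi_\tau\le e^{r^2/4}(\phi_\theta\wedge\phi_\tau)(\phi_\theta+\phi_\tau).
\]
Write $c_k(y)=c(u_k(m))$. Since $|u_k|\le|u_\infty|/(1-\beta_1^{k+1})$, we have $\int c_k^{-1}(\phi_\theta+\phi_\tau)\dd y\le2\kappa_k$. By the Cauchy-Schwarz inequality,
\[
\big(Y(\theta,\tau)-Y(\tau,\theta)\big)^2\le2e^{r^2/4}\kappa_k\int\big(F(\theta,y)-F(\tau,y)\big)^2c_k\,(\phi_\theta\wedge\phi_\tau)\dd y .
\]
We multiply by $w_r/2$ and integrate. As $(\pi(\theta)\wedge\pi(\tau))(\phi_\theta\wedge\phi_\tau)\le(\pi(\theta)\phi_\theta)\wedge(\pi(\tau)\phi_\tau)$, this gives
\begin{equation}\label{eq:hor}
\frac12\iint\big(Y(\theta,\tau)-Y(\tau,\theta)\big)^2w_r\dd\theta\dd\tau\le2e^{r^2/4}\kappa_k\mathcal R_k(F).
\end{equation}
Now decompose
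\[
\psi(\theta)-\psi(\tau)=\big(\psi(\theta)-Y(\theta,\tau)\big)+\big(Y(\theta,\tau)-Y(\tau,\theta)\big)+\big(Y(\tau,\theta)-\psi(\tau)\big).
\]
By \eqref{eq:ar}, \eqref{eq:vert}, \eqref{eq:hor} and the symmetry of $w_r$,
\[
a_r\Var_\pi(\psi)\le3e^{r^2/2}\Lambda\,\mathcal E(F)+6e^{r^2/4}\kappa_k\mathcal R_k(F).
\]
With $\Var_f(F)\le2\|F-\psi\|^2+2\Var_\pi(\psi)$ and \eqref{eq:close}, we arrive at
\begin{equation}\label{eq:PI}
\Var_f(F)\le e^{r^2/2}\Big(\Big(\frac2{1-\beta}+\frac{6\Lambda}{a_r}\Big)\mathcal E(F)+\frac{12\kappa_k}{a_r}\mathcal R_k(F)\Big).
\end{equation}
All three quadratic forms are continuous on $L^2(f)$, so \eqref{eq:PI} extends to every $F\in L^2(f)$.

\textit{Step 5:} Let $F$ be centered. Then $SF$ is centered as well. We apply \eqref{eq:PI} to $SF$ and use $\mathcal E(SF)\le\mathcal E(F)$, followed by \eqref{eq:both} and \eqref{eq:split}:
\[
\|F\|^2=\mathcal E(F)+\|SF\|^2\le\frac{t_*}{1-\beta_1^{k+1}}\big(\mathcal E(F)+\mathcal R_k(SF)\big)\le\frac{t_*}{1-\beta_1^{k+1}}\langle F,(I\pm T_k)F\rangle .
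\]
Since $T_k$ is self-adjoint, $\|T_k\|_0\le1-(1-\beta_1^{k+1})/t_*$, which is the first assertion.

Let $f^k$ be the density of $(\theta^{(k)},m^{(k)})$ and $D^k=f^k/f-1$. Reversibility of the two updates gives $D^{k+1}=M_kS^2D^k$. Hence $D^k=M_{k-1}S\,T_{k-2}\cdots T_0\,SD^0$ for $k\ge1$, and
\[
\|D^k\|\le\chi_0\exp\Big(-\frac1{t_*}\sum_{j=0}^{k-1}(1-\beta_1^j)\Big)\le\chi_0\exp\Big(-\frac k{t_*}+\frac1{(1-\beta_1)t_*}\Big)\le e^{1/12}\chi_0e^{-k/t_*}.
\]
The final bound also holds for $k=0$. It remains to note that $\TV(f^k,f)\le\|D^k\|/2$ and that passing to a marginal does not increase the total variation distance.\qed

\subsection{Proof of Theorem~\ref{thm:bounded}}

Take $r=1+\sup d$, which does not depend on $\beta_1,\beta_2$. Since $|g(\theta)-g(\tau)|\le d(\theta,\tau)$, the indicator in $w_r$ equals one. Let $q_{\min}>0$ be the infimum of $q_0(\tau-\theta)$ over $\theta,\tau\in\Omega$. Then $w_r(\theta,\tau)\ge q_{\min}\pi(\theta)\pi(\tau)/\sup\pi$, so $a_r\ge q_{\min}/\sup\pi>0$.

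By \eqref{eq:kappa}, $\kappa\le C(1-\beta)^{-1/2}$ with $C$ independent of $\beta_1,\beta_2$. Therefore $t_*\le1/(a(1-\beta))$ for some $a>0$ independent of $\beta_1,\beta_2$. If $\pi^0$ is the density of $\theta^{(0)}$, then $\chi_0=\|\pi^0/\pi-1\|_{L^2(\pi)}$. This number does not depend on $\beta_1,\beta_2$, and it is finite because $\pi$ is bounded away from zero on $\Omega$. Theorem~\ref{thm:main} now gives both assertions.\qed

\subsection{Proof of Theorem~\ref{thm:poly}}

Let $Q$ be the $\pi$-reversible kernel that moves from $\theta$ to $\tau$ with density $w_1(\theta,\tau)/\pi(\theta)$ and otherwise stays at $\theta$. Its spectral gap is $a_1$. Put $\varsigma=\sigma\sqrt P$.

\textit{Step 1:} We show that $\TV(Q(\theta,\cdot),Q(\theta',\cdot))\le4/5$ for $\theta,\theta'\in\Omega$ with $|\theta-\theta'|\le\sigma/8$. The point $\theta$ lies in an open ball of radius $R\sqrt P$ contained in $\Omega$. Let $e$ be a unit vector pointing from $\theta$ to its center, arbitrary if the two coincide. That ball contains the open ball of radius $R\sqrt P/2$ around $\theta+R\sqrt Pe/2$. Hence $\theta+\sigma Z\in\Omega$ whenever $\sigma|Z|^2<R\sqrt P\langle Z,e\rangle$.

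Let $\Gamma$ be the set of points $\theta+\sigma Z$ with
\[
\langle Z,e\rangle>\tfrac14,\qquad|Z|\le4\sqrt P,\qquad\langle\nabla L_n(\theta),Z\rangle\le2G\sqrt P .
\]
Since $\varsigma\le R/64$, we have $\Gamma\subseteq\Omega$. For a standard normal $Z$, the three conditions hold together with probability at least $0.4-1/16-0.03\ge0.3$. For $\tau\in\Gamma$, convexity of $\Omega$ and \eqref{eq:sigma} give
\[
\lambda\big(L_n(\tau)-L_n(\theta)\big)\le2\lambda G\varsigma+8\lambda H_1\varsigma^2\le\tfrac1{32}+\tfrac1{512},\qquad\lambda|L_n(\theta)-L_n(\theta')|\le\tfrac18\lambda G\varsigma\le\tfrac1{512}.
\]
Moreover, $\tau$ is within distance $5\varsigma$ of both $\theta$ and $\theta'$. By \eqref{eq:sigma}, $g(\tau)$ is thus within distance one of $g(\theta)$ and $g(\theta')$. A proposal $\tau\in\Gamma$ is therefore accepted from either point with probability at least $0.96$. The two proposal distributions have total variation distance at most $1/(8\sqrt{2\pi})\le0.05$. The common mass of $Q(\theta,\cdot)$ and $Q(\theta',\cdot)$ is hence at least $0.96\,(0.3-0.05)\ge1/5$.

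\textit{Step 2:} We bound the conductance. Let $B\subseteq\Omega$ with $0<\pi(B)\le1/2$ and set
\[
B_1=\{\theta\in B:Q(\theta,\Omega\setminus B)<\tfrac1{10}\},\qquad B_2=\{\theta\in\Omega\setminus B:Q(\theta,B)<\tfrac1{10}\},
\]
and $B_3=\Omega\setminus(B_1\cup B_2)$. If $\pi(B_1)\wedge\pi(B_2)<\pi(B)/2$, then $\pi(B_3)\ge\pi(B)/2$. Otherwise, Step~1 gives $\operatorname{dist}(B_1,B_2)\ge\sigma/8$, and \eqref{eq:iso} gives $\pi(B_3)\ge\eta\sigma\pi(B)/16$. The flows into and out of $B$ are equal, so
\[
\int_BQ(\theta,\Omega\setminus B)\pi(\theta)\dd\theta\ge\frac{\pi(B_3)}{20}\ge\Phi\,\pi(B),\qquad\Phi:=\frac{1\wedge\eta\sigma}{320}.
\]
A reversible kernel that satisfies this inequality for all $B$ with $\pi(B)\le1/2$ has spectral gap at least $\Phi^2/8$ \citep{las}. Thus $1/a_1$ is at most a universal multiple of $1+(\eta\sigma)^{-2}$. Since $\Lambda\le\sigma^2\sum_lH_l^2/\rho_l^2$, we obtain \eqref{eq:poly}.

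For the stated tuning, $s_l=H_l$ and $\sum_lH_l^2/\rho_l^2\le2/(1-\beta)$, and $\varsigma$ depends only on $R,\lambda,G,H_1$. By \eqref{eq:kappa}, $\bar u/\sigma\le\gamma P(G^2+H_1^2)^{1/2}/(\delta\varsigma)$. Inserting these bounds into \eqref{eq:poly} gives \eqref{eq:tuned}.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We insert test functions into $\Var_f(F)\le t_k\langle F,(I-T_k)F\rangle$, assuming without loss of generality that $t_k<\infty$.

(i) For $\beta_l=0$ the claim is $t_k\ge1$, which is trivial. Otherwise let
\[
F(\theta,m)=\langle e,g_l(\theta)\rangle+\beta_l^{-1/2}\langle e,m_l-g_l(\theta)\rangle .
\]
Then $SF=\langle e,m_l\rangle$, which is left unchanged by $M_k$. By \eqref{eq:split},
\[
\langle F,(I-T_k)F\rangle=\mathcal E(F)=\frac{(1-\beta_l)s_l^2}{\beta_l},\qquad\text{while}\qquad\Var_f(F)=\Var_\pi(\langle e,g_l\rangle)+\frac{s_l^2}{\beta_l}.
\]
The claim follows from $(1-\beta_l)s_l^2=\rho_l^2/(1+\beta_l)$.

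(ii) If $F$ depends only on $\theta$, then $SF=F$ and
\begin{equation}\label{eq:jump}
\langle F,(I-T_k)F\rangle=\frac12\iiint\big(F(\theta+z)-F(\theta)\big)^2h_k(\theta,\theta+z,m)\dd\theta\dd z\dd m .
\end{equation}
Take $k=\infty$ and sum over $F=\theta_1,\dots,\theta_P$. The claim follows from $h_k(\theta,\theta+z,m)\le f(\theta,m)q_u(z)$ and $\int|z|^2q_u(z)\dd z=P\sigma^2+(1+\sigma_\nabla^2)|u|^2$.

(iii) Let $f(m)$ be the marginal density of the momenta. For fixed $m$, the conditional density $f(\theta|m)$ is a product $\prod_i\nu_i(\theta_i)$. Since $\ell'$ is constant on $(1,\infty)$ and on $(-\infty,-1)$, the density $\nu_i$ is a multiple of $e^{-|x|}$ on each of these half-lines. Its second moment is thus at most $\int_0^\infty(1+x)^2e^{-x}\dd x=5$, whatever $m,s_1,s_2$ are.

Let $\tilde\nu_i=\nu_i(\cdot+z_i)$ and $\omega_i=\int(\nu_i\tilde\nu_i)^{1/2}\dd x$, and let $x_0$ be the midpoint of the means of $\nu_i$ and $\tilde\nu_i$. By the Cauchy-Schwarz inequality,
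\begin{align*}
z_i^2=\Big(\int(x-x_0)(\nu_i-\tilde\nu_i)\dd x\Big)^2
&\le\int\big(\nu_i^{1/2}-\tilde\nu_i^{1/2}\big)^2\dd x\cdot2\int(x-x_0)^2(\nu_i+\tilde\nu_i)\dd x\\
&\le(1-\omega_i)(40+2z_i^2).
\end{align*}
Hence $\omega_i\le\exp(-(z_i^2\wedge4)/48)$. Put $\Delta(z)=\sum_i(z_i^2\wedge4)$. Bounding the minimum in $h_k$ by the geometric mean, we get
\[
\int h_k(\theta,\theta+z,m)\dd\theta\le f(m)\big(q_u(z)q_u(-z)\big)^{1/2}e^{-\Delta(z)/48},\qquad u=u_k(m).
\]
The functions $F_i=\ell'(\theta_i)$ satisfy $\sum_i(F_i(\theta+z)-F_i(\theta))^2\le\Delta(z)$. Since $\int(q_u(z)q_u(-z))^{1/2}\dd z\le1$, \eqref{eq:jump} gives
\[
\sum_{i=1}^P\langle F_i,(I-T_k)F_i\rangle\le\frac12\sup_{x\ge0}xe^{-x/48}\le9 .
\]
By symmetry $F_i$ is centered, so $\Var_\pi(F_i)\ge\pi(|\theta_i|>1)\ge2e^{-1/2}/(2e^{-1/2}+2)\ge1/3$. Thus $t_k\ge P/27$.\qed

\subsection{Proof of Theorem~\ref{thm:unc}}

In this proof, constants $C$ and those hidden in $O(\cdot)$ do not depend on $\beta_1,\beta_2$, on $\theta^{(0)}$ or on time indices. Let $\mathcal F_k=\sigma(\theta^{(0)},\dots,\theta^{(k)})$.

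\textit{Step 1:} We show that the \Adam{} step changes slowly. Put $\epsilon_{l,k}=(\sum_{j=0}^k\beta_l^j)^{-1}$ and $\epsilon_k=\epsilon_{1,k}=(1-\beta_1)/(1-\beta_1^{k+1})$, so that $\epsilon_{2,k}\le\epsilon_k$. The bias-corrected momenta are the weighted averages
\[
\hat m_{l,k}=\frac{m_l^{(k+1)}}{1-\beta_l^{k+1}}=\epsilon_{l,k}\sum_{j=0}^k\beta_l^{k-j}g_l(\theta^{(j)}),
\]
and for $k\ge1$ they satisfy
\begin{equation}\label{eq:rec}
\hat m_{l,k}-\hat m_{l,k-1}=\epsilon_{l,k}\big(g_l(\theta^{(k)})-\hat m_{l,k-1}\big).
\end{equation}
The step $U_k=u_k(m^{(k+1)})=\gamma\hat m_{1,k}/(\hat m_{2,k}^{1/2}+\delta)$ is $\mathcal F_k$-measurable, and $|U_k|\le\gamma G\sqrt P/\delta$.

Fix a coordinate and denote the corresponding entries of $\hat m_{1,k},\hat m_{2,k},\hat m_{1,k-1},\hat m_{2,k-1}$ by $x,v,x',v'$. Jensen's inequality and $\beta_1\le\beta_2$ give $x^2\le(\epsilon_k/\epsilon_{2,k})v$. Using $\sqrt v\,|\sqrt v-\sqrt{v'}|\le|v-v'|$ and \eqref{eq:rec}, we get
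\[
\Big|\frac x{\sqrt v+\delta}-\frac{x'}{\sqrt{v'}+\delta}\Big|\le\frac{|x-x'|}\delta+\frac{|x|\,|\sqrt v-\sqrt{v'}|}{\delta^2}\le C\big(\epsilon_k+(\epsilon_k\epsilon_{2,k})^{1/2}\big).
\]
Hence $|U_k-U_{k-1}|\le C\epsilon_k$.

\textit{Step 2:} We prove (i). Let $K_u$ be the M-H kernel for $\pi$ with increment density $q_u$, and let $\Pi$ be the kernel that draws from $\pi$. Given $\mathcal F_k$, the distribution of $\theta^{(k+1)}$ is $K_{U_k}(\theta^{(k)},\cdot)$. Accepted moves of $K_u$ have the density $h_u(\theta,\tau)/\pi(\theta)$, where now
\[
h_u(\theta,\tau)=\big(\pi(\theta)q_u(\tau-\theta)\big)\wedge\big(\pi(\tau)q_u(\theta-\tau)\big).
\]
The set $\Omega$ is bounded, and on it $\pi$ is bounded and bounded away from zero. For $|u|\le\gamma G\sqrt P/\delta$, this density is therefore Lipschitz in $u$ uniformly in $\theta,\tau\in\Omega$, and it is at least $a\pi(\tau)$ for some $a\in(0,1)$. Thus $K_u=a\Pi+(1-a)\tilde K_u$ with a $\pi$-invariant Markov kernel $\tilde K_u$, and $K_u^p-\Pi=(1-a)^p(\tilde K_u^p-\Pi)$. For measurable $0\le\psi\le1$ and $p\in\mathbb N_0$ it follows that
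\begin{equation}\label{eq:doeblin}
\|K_u^p\psi-\Pi\psi\|_\infty\le(1-a)^p,\qquad\|K_u^p\psi-K_{u'}^p\psi\|_\infty\le Cp(1-a)^p|u-u'| .
\end{equation}
Fix $i\le k$ and set $X_j=K_{U_j}^{k-j}\psi(\theta^{(j)})$ for $i\le j\le k$. For $j>i$ we have $\E[K_{U_{j-1}}^{k-j}\psi(\theta^{(j)})|\mathcal F_{j-1}]=X_{j-1}$. Step~1 and \eqref{eq:doeblin} give, with $p=k-j$,
\[
\big|\E[X_j-X_{j-1}|\mathcal F_{j-1}]\big|\le Cp(1-a)^p\epsilon_{k-p}\le Cp(p+1)(1-a)^p\epsilon_k .
\]
The last inequality uses $\epsilon_k^{-1}\le\epsilon_{k-p}^{-1}+p\le(p+1)\epsilon_{k-p}^{-1}$. Summing over $j$ and applying \eqref{eq:doeblin} to $X_i$ yields
\begin{equation}\label{eq:cond}
\big|\E[\psi(\theta^{(k)})|\mathcal F_i]-\Pi\psi\big|\le(1-a)^{k-i}+b\epsilon_k .
\end{equation}
The case $i=0$ is (i).

\textit{Step 3:} We identify the leading bias term in the example of (ii). Here $\hat m_k=(\hat m_{1,k},\hat m_{2,k})$ lies in $[1,2]\times[1,4]$, and $U_k=\Upsilon(\hat m_k)\in[1/3,1]$ with the smooth function $\Upsilon(x,v)=x/(\sqrt v+1)$. For $u\in[1/3,1]$, $\theta<\tau$ in $\Omega$ and $z=\tau-\theta\in(0,1)$,
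\[
\log\frac{\pi(\tau)q_u(-z)}{\pi(\theta)q_u(z)}=z\Big(\frac{2u}{1+u^2}-\frac{\theta+\tau}8\Big)\ge z\Big(\frac35-\frac12\Big)>0 .
\]
Therefore $h_u(\theta,\tau)=\pi(\theta\wedge\tau)\,q_u(|\tau-\theta|)$ for all $\theta,\tau\in\Omega$. In particular, $u\mapsto K_u$ is smooth on $[1/3,1]$ in the operator norm on bounded functions. Moreover, $\partial_uh_u<0$, because for $z\in[0,1]$
\[
\partial_u\log q_u(z)=-\frac{(z+u)(1-uz)}{(1+u^2)^2}-\frac u{1+u^2}<0 .
\]
Let $\mathbf g(\theta)=(\theta,\theta^2)$, $m^*=\int\mathbf g\,\pi\dd\theta$, $u^*=\Upsilon(m^*)$ and
\[
\zeta(\theta)=\langle\nabla\Upsilon(m^*),\mathbf g(\theta)-m^*\rangle .
\]
This is a non-constant polynomial with $\Pi\zeta=0$. By \eqref{eq:doeblin}, the operator $I-K_u+\Pi$ is invertible on bounded functions. The function $\hat\zeta_u=(I-K_u+\Pi)^{-1}\zeta$ is centered and solves $\hat\zeta_u-K_u\hat\zeta_u=\zeta$. It is smooth in $u$ with respect to the supremum norm, with derivative $\hat\zeta_u'=(I-K_u+\Pi)^{-1}(\partial_uK_u)\hat\zeta_u$. Since $K_u$ is reversible, we obtain at $u=u^*$
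\[
c^*:=\int\zeta\,\hat\zeta_u'\,\pi\dd\theta=\int\hat\zeta_u\,(\partial_uK_u)\hat\zeta_u\,\pi\dd\theta=-\frac12\iint\big(\hat\zeta_u(\theta)-\hat\zeta_u(\tau)\big)^2\partial_uh_u(\theta,\tau)\dd\theta\dd\tau>0 .
\]
The inequality is strict, because $\zeta$ would vanish almost everywhere if $\hat\zeta_{u^*}$ were almost everywhere constant.

\textit{Step 4:} We control the remainder. Let $\epsilon=1-\beta$ and note that $\epsilon_k$ decreases to $\epsilon$. The weights $p_j=\epsilon_k\beta^{k-j}$, $0\le j\le k$, sum to one and are at most $\epsilon_k$. Conditioning on the earlier of two times and using \eqref{eq:cond}, we get
\[
\E|\hat m_k-m^*|^2\le C\sum_{i,j=0}^kp_ip_j\big((1-a)^{|i-j|}+\epsilon_{i\vee j}\big)\le C\Big(\epsilon_k+\sum_{j=0}^kp_j\epsilon_j\Big).
\]
The last sum tends to $\epsilon$ as $k\to\infty$, so
\begin{equation}\label{eq:conc}
\limsup_{k\to\infty}\E|\hat m_k-m^*|\le C\sqrt\epsilon .
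\end{equation}
The sequence $x_k=\E[\hat\zeta_{U_k}(\theta^{(k)})]$ is bounded, and the Poisson equation gives
\begin{equation}\label{eq:poisson}
\E[\zeta(\theta^{(k)})]=x_k-\E[\hat\zeta_{U_k}(\theta^{(k+1)})]=x_k-x_{k+1}+\E\big[(\hat\zeta_{U_{k+1}}-\hat\zeta_{U_k})(\theta^{(k+1)})\big].
\end{equation}
By \eqref{eq:rec} and Taylor's formula,
\begin{align*}
U_{k+1}-U_k&=\epsilon_{k+1}\Big(\zeta(\theta^{(k+1)})+O\big(|\hat m_k-m^*|+\epsilon_{k+1}\big)\Big),\\
(\hat\zeta_{U_{k+1}}-\hat\zeta_{U_k})(\theta^{(k+1)})&=\epsilon_{k+1}\Big((\zeta\hat\zeta'_{u^*})(\theta^{(k+1)})+O\big(|\hat m_k-m^*|+\epsilon_{k+1}\big)\Big).
\end{align*}
By (i), $\E[(\zeta\hat\zeta'_{u^*})(\theta^{(k+1)})]=c^*+O((1-a)^k+\epsilon_{k+1})$. Averaging \eqref{eq:poisson} over $k$ and using \eqref{eq:conc}, we find
\[
\liminf_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\E[\zeta(\theta^{(k)})]\ge\epsilon\big(c^*-C\sqrt\epsilon\big).
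\]
Since $\Pi\zeta=0$, the average on the left is at most $2\|\zeta\|_\infty$ times the total variation distance in (ii). The claim follows with $b'=c^*/(4\|\zeta\|_\infty)$.\qed

\end{document}
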